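# An Elementary Proof of the Converse Sum of Squares Lyapunov Theorem for Stable Compact Attractor Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sublevel sets of Sum-of-Squares (SOS) Lyapunov functions are used to enclose the attractor sets of nonlinear ODEs. Jones and Peet proved that these enclosures can be made arbitrarily tight in volume. Their theorem applies to any stable compact attractor set of a locally Lipschitz vector field, on any compact neighborhood of that set inside its basin of attraction. Its proof relies on a smooth converse Lyapunov theorem, on polynomial approximation in $C^1$, and on a convergence theorem for sublevel sets. We give a short proof of the full theorem that uses none of these results. A maximum over a finite time horizon gives a Lipschitz function that decays along solutions, and one convolution turns this function into the required SOS polynomial. Apart from basic calculus and integration, we use only Lipschitz dependence on initial conditions and Rademacher's theorem. The argument also gives convergence in the Hausdorff metric.

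## I. Introduction

Our subject is the long term behavior of the nonlinear Ordinary Differential Equation (ODE)

$$\dot x(t)=f(x(t)),\qquad x(0)=x_0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz. An attractor set of the ODE (1) is a compact, forward invariant, stable set that all nearby solutions approach. Such a set is rarely known explicitly, so one tries to enclose it in a set that can be computed.

Jones and Peet [1] proposed enclosures of the form $\{x\in\Omega:P(x)\le1\}$. Here $\Omega$ is compact, and $P$ is a Sum-of-Squares (SOS) polynomial that exceeds $1$ on $\partial\Omega$ and satisfies

$$\nabla P(x)^Tf(x)\le-(P(x)-1)\quad\text{for all }x\in\Omega. \tag{2}$$

Their main result [1, Thm. 8] says that, when $\Omega$ is a neighborhood of an attractor set $A$ inside its basin of attraction, such enclosures approximate $A$ arbitrarily well in volume.

The proof in [1] starts from the $C^\infty$ converse Lyapunov theorem of Teel and Praly [2]. It approximates the square root of a shifted Lyapunov function by a polynomial in $C^1$, subtracts a correction and squares the result. Six coupled constants keep the errors small and of the right sign. A further theorem then converts $L^1$ convergence into convergence of sublevel sets. The closest later work we know is that of Schlosser [3], who proves convergence of a related SOS hierarchy for polynomial vector fields. He scales a Lyapunov function and adds a constant to make the inequalities strict, as we do. His argument also quotes a differentiable converse Lyapunov theorem and $C^1$ polynomial approximation.

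The goal of this paper is to remove both the quoted theorems and the error bookkeeping. Two observations make this possible.

1. To reach accuracy $\varepsilon$, we may ignore a solution once it stays within $\varepsilon/2$ of $A$. This happens in finite time, so Lipschitz continuity of the resulting Lyapunov function is immediate.
2. A Lipschitz function is enough. Convolution with the square of a suitable polynomial smooths it, makes it a polynomial and makes it SOS, all at once. The constant $1$ in Eq. (2) absorbs the error.

The individual ingredients are classical. The function in Section IV is Yoshizawa's weighted supremum of a truncated distance [4]. Converse theorems sum infinitely many such functions, whereas we need only one at a time. Smoothing a Lipschitz Lyapunov function by convolution is standard [5], [2], and in [6] it is combined with Rademacher's theorem and followed by a separate polynomial approximation. Our kernel is Landau's [7]. The fact that an SOS kernel maps nonnegative functions to SOS polynomials underlies the polynomial kernel method [8], [9]. Finite horizons and integrals of squares also appear in the converse SOS theorems of [10], [11], which concern exponentially stable equilibria of polynomial vector fields. Our contribution is to combine these ideas into a short, direct proof of the theorem of [1].

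Sections II and III fix notation and definitions. Section IV constructs the Lipschitz function and Section V carries out the convolution. The theorem is proved in Section VI, and Section VII concludes. The two textbook results we quote are stated in Appendix A.

## II. Notation

### A. Set Notation

We write $\|x\|$ for the Euclidean norm and $D(x,X):=\inf_{y\in X}\|x-y\|$ for the distance from $x$ to a set $X$. The open $r$-neighborhood of $X$ is $B(X,r):=\{y:D(y,X)<r\}$, and $B(x,r)$ is the open ball. The interior and boundary of $X$ are $X^\circ$ and $\partial X$. With $\mu$ the Lebesgue measure, the volume metric is $D_V(X,Y):=\mu\big((X\setminus Y)\cup(Y\setminus X)\big)$.

### B. Function and Polynomial Notation

For open $U$, the set $LocLip(U,Y)$ consists of the functions $U\to Y$ that are Lipschitz near every point, or equivalently on every compact subset of $U$. A polynomial is SOS if it is a finite sum of squares of polynomials. We write $\Sigma_{SOS}$ for the SOS polynomials on $\mathbb R^n$ and $\Sigma^d_{SOS}$ for those of degree at most $d$. The vector $Z_d(x)$ lists the monomials of degree at most $d$.

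## III. Solution Maps Determine Attractor Sets and Their Basins

Let $\phi_f(x,t)$ be the solution of the ODE (1) at time $t$ from the initial condition $x$. By uniqueness, $\phi_f(\phi_f(x,s),t)=\phi_f(x,s+t)$. In [1] all solutions are assumed to exist for all $t\ge0$. For us it suffices to read each condition below as including existence of the solutions it mentions. Both definitions are those of [1].

**Definition 1.** A set $A\subset\mathbb R^n$ is a (stable compact) **attractor set** of the ODE (1) if the following hold.

1. $A$ is nonempty and compact.
2. $\phi_f(x,t)\in A$ whenever $x\in A$ and $t\ge0$.
3. Every $x\in A$ has a ball $B(x,\delta)$ on which $D(\phi_f(\cdot,t),A)\to0$ uniformly as $t\to\infty$.
4. For every $\varepsilon>0$ there is $\delta>0$ such that $\phi_f(x,t)\in B(A,\varepsilon)$ whenever $x\in B(A,\delta)$ and $t\ge0$.

**Definition 2.** The **basin of attraction** of an attractor set $A$ is

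$$BOA_f(A):=\Big\{x\in\mathbb R^n:\lim_{t\to\infty}D(\phi_f(x,t),A)=0\Big\}.$$

By Properties 1 and 3, $B(A,\delta)\subseteq BOA_f(A)$ for all sufficiently small $\delta>0$.

## IV. A Finite Time Horizon Yields a Lipschitz Lyapunov Function

In this section we construct a function that decays along solutions and separates $A$ from the points at distance at least $\varepsilon$. We allow it to vanish on a whole neighborhood of $A$, which is why the construction is easy.

**Lemma 3.** *Let $f\in LocLip(\mathbb R^n,\mathbb R^n)$, let $A$ be an attractor set of the ODE (1), and let $\varepsilon>0$. Then $U:=BOA_f(A)$ is open, and there is $W\in LocLip(U,[0,\infty))$ such that*

$$W=0\text{ on }A,\qquad W\ge1\text{ on }U\setminus B(A,\varepsilon), \tag{3}$$

$$\nabla W(x)^Tf(x)\le-W(x)\quad\text{wherever }W\text{ is differentiable}. \tag{4}$$

*Proof.* Define $g$ on $\mathbb R^n$ and $W$ on $U$ by

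$$g(x):=\max\Big\{0,\ \frac2\varepsilon D(x,A)-1\Big\},\qquad W(x):=\sup_{t\ge0}\,e^tg(\phi_f(x,t)). \tag{5}$$

**Proof that $U$ is open and $W$ is locally Lipschitz:** Choose $\delta>0$ so small that $B(A,\delta)\subseteq U$ and solutions starting in $B(A,\delta)$ stay in $B(A,\varepsilon/2)$, where $g=0$. Given $x_0\in U$, choose $T$ with $\phi_f(x_0,T)\in B(A,\delta)$.

By Lem. 7 there is a ball $X$ about $x_0$ on which the maps $\phi_f(\cdot,t)$, $0\le t\le T$, have a common Lipschitz constant $L$. Shrink $X$ so that $\phi_f(X,T)\subseteq B(A,\delta)$. Then $X\subseteq U$, and on $X$ the supremum in Eq. (5) is a maximum over $t\in[0,T]$. Each function in this maximum has Lipschitz constant $2Le^T/\varepsilon$ on $X$, and hence so does $W$.

**Proof of Eqs. (3) and (4):** Since $A$ is forward invariant and $g=0$ on $A$, we have $W=0$ on $A$. Taking $t=0$ gives $W\ge g\ge1$ outside $B(A,\varepsilon)$. Finally, for $x\in U$ and $s\ge0$,

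$$W(\phi_f(x,s))=e^{-s}\sup_{t\ge s}e^tg(\phi_f(x,t))\le e^{-s}W(x),$$

with equality at $s=0$. If $W$ is differentiable at $x$, comparing right derivatives at $s=0$ gives Eq. (4). ∎

## V. A Single Convolution Yields an SOS Polynomial

We next show that a function like that of Lem. 3 can be replaced by an SOS polynomial, at the cost of an arbitrarily small additive error.

**Lemma 4.** *Let $f\in LocLip(\mathbb R^n,\mathbb R^n)$, let $U\subseteq\mathbb R^n$ be open, and let $\Omega\subset U$ be nonempty and compact. Suppose $W\in LocLip(U,[0,\infty))$ satisfies Eq. (4). Then for every $\eta>0$ there is $Q\in\Sigma_{SOS}$ such that*

$$|Q(x)-W(x)|<\eta,\qquad \nabla Q(x)^Tf(x)+Q(x)<\eta\qquad\text{for all }x\in\Omega. \tag{6}$$

*Proof.* Part 1 gives two pointwise inequalities, Part 2 defines $Q$, and Part 3 averages the inequalities.

**Part 1 of the proof:** Multiply $W$ by a smooth nonnegative cutoff that has compact support in $U$ and equals $1$ on $B(\Omega,r)$, for some $r>0$. Extending by zero gives a compactly supported Lipschitz function $V\ge0$ on $\mathbb R^n$ with $V=W$ on $B(\Omega,r)$. By Lem. 8, $V$ is differentiable almost everywhere and $\nabla V$ is bounded.

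There is a constant $C$ such that, for every $x\in\Omega$ and every $y$ at which $V$ is differentiable,

$$|V(y)-W(x)|\le C\|x-y\|,\qquad \nabla V(y)^Tf(x)+V(y)\le C\|x-y\|. \tag{7}$$

The first inequality holds because $W(x)=V(x)$ and $V$ is Lipschitz. For the second there are two cases.

- If $\|x-y\|<r$, then Eq. (4) at $y$ bounds the left side by $\nabla V(y)^T(f(x)-f(y))$, and $f$ is Lipschitz on the bounded set $B(\Omega,r)$.
- If $\|x-y\|\ge r$, then the left side is at most a constant $M\ge0$ independent of $x$ and $y$, and $M\le (M/r)\|x-y\|$.

**Part 2 of the proof:** Fix $R$ so large that $B(x,R)$ contains the support of $V$ for every $x\in\Omega$. For $m\in\mathbb N$ let

$$K(z):=c\,(R^2-\|z\|^2)^{2m},\qquad Q(x):=\int_{\mathbb R^n}K(x-y)V(y)\,dy, \tag{8}$$

where $c>0$ is chosen so that $\int_{B(0,R)}K(z)\,dz=1$. Write $(R^2-\|x-y\|^2)^m=b(y)^TZ_{2m}(x)$, where $b$ is a vector of polynomials. Then

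$$Q(x)=Z_{2m}(x)^T\Big(c\int_{\mathbb R^n}V(y)\,b(y)b(y)^T\,dy\Big)Z_{2m}(x).$$

Since $V\ge0$, the matrix in parentheses is positive semidefinite. Hence $Q\in\Sigma_{SOS}$.

We also have $Q(x)=\int_{\mathbb R^n}K(z)V(x-z)\,dz$. As $V$ is Lipschitz with compact support, dominated convergence allows differentiation under this integral, so

$$\nabla Q(x)=\int_{\mathbb R^n}K(x-y)\nabla V(y)\,dy. \tag{9}$$

**Part 3 of the proof:** Let $x\in\Omega$. The integrands in Eqs. (8) and (9) vanish outside $B(x,R)$, and on this ball $y\mapsto K(x-y)$ is a probability density. Average Eq. (7) against this density and apply the Cauchy–Schwarz inequality. It follows that both $|Q(x)-W(x)|$ and $\nabla Q(x)^Tf(x)+Q(x)$ are at most $C\sqrt{I_m}$, where

$$I_m:=\int_{B(0,R)}\|z\|^2K(z)\,dz.$$

The vector field $(R^2-\|z\|^2)K(z)\,z$ vanishes on $\partial B(0,R)$, and its divergence is $\big(nR^2-(n+4m+2)\|z\|^2\big)K(z)$. The divergence theorem therefore gives

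$$I_m=\frac{nR^2}{n+4m+2}.$$

Since $C$ and $R$ do not depend on $m$, Eq. (6) holds for large $m$. ∎

## VI. Converse SOS Lyapunov Functions for Attractor Set Approximation

We now combine the two lemmas. Statements 1–4 below are the conclusions of [1, Thm. 8], under the same hypotheses. There they are asserted for some $\alpha>0$, while here $\alpha$ may be prescribed.

**Theorem 5.** *Let $f\in LocLip(\mathbb R^n,\mathbb R^n)$, let $A$ be an attractor set of the ODE (1), and let $\Omega$ be compact with $A\subseteq\Omega^\circ$ and $\Omega\subset BOA_f(A)$. For every $\alpha>0$ there are polynomials $P_d\in\Sigma^d_{SOS}$, $d\in\mathbb N$, and an integer $N$ such that the following hold, where $S_d:=\{x\in\Omega:P_d(x)\le1\}$.*

1. *$\nabla P_d(x)^Tf(x)<-(P_d(x)-1)$ for all $x\in\Omega$ and $d\ge N$.*
2. *$P_d(x)>1+\alpha$ for all $x\in\partial\Omega$ and $d\ge N$.*
3. *$A\subseteq S_d$ for all $d\ge N$.*
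4. *$\lim_{d\to\infty}D_V(A,S_d)=0$.*

*Moreover, $S_d$ converges to $A$ in the Hausdorff metric.*

*Proof.* For each integer $j\ge1$, let $W_j$ be given by Lem. 3 with $\varepsilon=1/j$. The function $(1+\alpha)W_j$ also satisfies Eq. (4). Apply Lem. 4 to it with $\eta=\frac12$ to obtain $Q_j$, and set $p_j:=Q_j+\frac12\in\Sigma_{SOS}$. By Eq. (6),

$$\nabla p_j^Tf+p_j<1,\qquad (1+\alpha)W_j<p_j<(1+\alpha)W_j+1\qquad\text{on }\Omega. \tag{10}$$

Together with Eq. (3), this gives

$$p_j<1\text{ on }A,\qquad p_j>1+\alpha\text{ on }\Omega\setminus B(A,1/j). \tag{11}$$

It remains to index these polynomials by degree. Let $j(d)$ be the largest $j\le d$ with $\deg p_j\le d$, and set $P_d:=p_{j(d)}$. If there is no such $j$, set $P_d:=0$. Since $j(d)\ge j$ whenever $d\ge\max\{j,\deg p_j\}$, we have $j(d)\to\infty$. As $A$ is a compact subset of $\Omega^\circ$, there is $N$ such that, for all $d\ge N$, $j(d)$ is defined and $B(A,1/j(d))\subseteq\Omega^\circ$.

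Statement 1 now follows from Eq. (10), and Statements 2 and 3 follow from Eq. (11). Eq. (11) also gives

$$A\subseteq S_d\subseteq B(A,1/j(d))\quad\text{for all }d\ge N,$$

which proves Hausdorff convergence. Because $A$ is compact, the sets $B(A,1/j)\setminus A$ have finite measure and decrease to the empty set. Hence

$$D_V(A,S_d)\le\mu\big(B(A,1/j(d))\setminus A\big)\to0,$$

which is Statement 4. ∎

**Remark 6.** The table shows what takes the place of each step of the original proof.

| Purpose | Proof in [1] | Present proof |
|---|---|---|
| Lyapunov function | Quoted $C^\infty$ converse theorem [2] | The finite horizon maximum (5) |
| Passage to polynomials | Quoted $C^1$ approximation theorem | The convolution (8) |
| SOS property | Square root, correction and squaring | The same convolution |
| Error control | Six coupled constants and a one-sided approximation | The average of Eq. (7), with tolerance $\frac12$ |
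| Volume convergence | Quoted theorem on $L^1$ limits and sublevel sets | $A\subseteq S_d\subseteq B(A,1/j(d))$ |

## VII. Conclusion

We have proved the converse SOS Lyapunov theorem of Jones and Peet directly from the definition of an attractor set. The proof keeps the original generality: a locally Lipschitz vector field, a stable compact attractor set, and any compact neighborhood of it inside its basin of attraction. Each polynomial $p_j$ is $\frac12$ plus one convolution of a Lipschitz function. No smooth converse Lyapunov theorem is needed, because an enclosure of fixed accuracy involves only a finite time horizon and Eq. (2) tolerates an additive error.

## Appendix A: Standard Results

**Lemma 7** (Lipschitz dependence on initial conditions [12, Thms. 3.4 and 3.5]). *Let $f\in LocLip(\mathbb R^n,\mathbb R^n)$, and suppose the solution from $x_0$ exists on $[0,T]$. Then there are an open ball $X$ about $x_0$ and a constant $L$ such that all solutions from $X$ exist on $[0,T]$, and*

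$$\|\phi_f(x,t)-\phi_f(y,t)\|\le L\|x-y\|\quad\text{for all }x,y\in X\text{ and }t\in[0,T].$$

**Lemma 8** (Rademacher's theorem [13, Sec. 3.1]). *A Lipschitz function $V:\mathbb R^n\to\mathbb R$ is differentiable almost everywhere. At each point of differentiability, $\|\nabla V\|$ is at most the Lipschitz constant of $V$.*
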